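# Homomorphism Preservation for Bounded-Bandwidth Message Passing: CONGEST Algorithms and GNNs with Identifiers and Readout

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph neural network (GNN) classifier that is preserved under homomorphisms is equivalent to a formula of existential-positive modal logic. The known proof uses invariance under unravelling, which fails once a network has node identifiers, random features, or global readout.

We show that a bound on message length can replace this invariance. Our networks have identifiers, randomness, unlimited computation and memory at every node, a separate message on every edge, and a global readout in every layer. They include the CONGEST model of distributed computing. A classifier preserved under homomorphisms is computable with $L$ layers and $o(n^{1/(2L+4)})$-bit messages if and only if it is definable at depth $L$ in existential-positive modal logic with the global modality. A monotonic MAX-GNN with one final readout then computes it. For such classifiers definable in monadic second-order logic, the depth required with polylogarithmic messages is either constant or $\Omega(\log n/\log\log n)$.

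The main technical result is that any graph can be made indistinguishable from a forest without changing its homomorphism type.

## 1 Introduction

Aggregate-combine GNNs see a graph only through its unravelling into a tree, which ties them to modal logic [4]. Wałęga and Cuenca Grau [22] used this to characterise GNNs by structural preservation. In particular, a GNN classifier preserved under homomorphisms is definable in existential-positive modal logic $\exists^+\mathcal{ML}$, whatever its architecture. It is therefore explained exactly by finitely many tree-shaped rules.

They list non-local mechanisms, graph-level prediction, and behaviour beyond unravelling invariance as outside their framework. Many architectures are designed to escape that invariance. With identifiers and unrestricted real-valued functions, GNNs express every query determined by a neighbourhood of bounded radius [20]. With random features and readout, they are universal on graphs of bounded size [1]. Do these additions give a network any new rules when its messages are short?

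We show that they add only the ability to ask whether a tree-shaped pattern occurs somewhere in the graph. Let $\exists^+\mathcal{ML}^{\mathsf E}$ be $\exists^+\mathcal{ML}$ extended with such tests, and let *width* mean the number of bits in a message or readout. For $L$ layers and width $o(n^{1/(2L+4)})$ on graphs with at most $n$ nodes, we prove the following (Theorems 7 and 8):

- The computable classifiers preserved under **homomorphisms** are exactly those definable in $\exists^+\mathcal{ML}^{\mathsf E}$ at depth $L$.
- The computable classifiers invariant under **homomorphic equivalence** are exactly the Boolean combinations of these.
- If a computable classifier is preserved under **embeddings** or **injective homomorphisms**, its closure under homomorphisms is definable in $\exists^+\mathcal{ML}^{\mathsf E}$ at depth $L$.

No locality, definability, or uniformity in $n$ is assumed.

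The idea is to hide every edge of a graph among many edges leading into trees. A node with short messages cannot tell one neighbour much about another particular neighbour. The difficulty is that nodes interact over several layers, close many cycles at once, and share global information. We overcome it in a result that holds for every graph (Theorem 6):

- Trees can be added to any $m$-node graph so that its homomorphism type is unchanged and no network with $L$ layers and width $b$ **separates it from a forest**. The construction has $(mLb)^{O(L)}$ nodes.

The same result applies when the depth grows with $n$. For polylogarithmic width and classes preserved under homomorphisms, we obtain two gaps (Theorems 9 and 10):

- A class definable in **monadic second-order logic** needs either $O(1)$ or $\Omega(\log n/\log\log n)$ layers.
- An **arbitrary** class needs either $O(1)$ layers or, for infinitely many $n$, at least $\log^* n-O(1)$ layers. The latter bound is attained.

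## 2 Related Work

Logical characterisations are known for standard GNNs [4], monotonic GNNs [21, 22], and anonymous distributed algorithms [12]. Soeteman et al. [20] study identifiers under restrictions on the combination functions, such as continuity. We leave the functions unrestricted and bound communication. This follows Loukas [14], who transferred CONGEST lower bounds for individual problems to GNNs.

In CONGEST, fixed trees can be detected in constantly many rounds [13], while cycles of length at least four need polynomially many [9]. The usual reductions from two-party communication fail for triangles, and polynomial lower bounds for triangles would imply new circuit lower bounds [10]. Assadi and Sundaresan [2] proved a bound of $\Omega(\log\log n)$ rounds, and the idea of hiding relevant edges among irrelevant ones appears in their work. Danieli and Waizer [7] improved the bound to $\Omega(\log n/\log\log n)$. We do not improve their bound for triangles. Our results concern all classes preserved under homomorphisms, identify the constant-depth ones exactly, and allow global readouts. Bounds for single patterns do not by themselves give such a classification, since the negative instances for one pattern may contain another member of the class.

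Rossman proved the homomorphism preservation theorem for finite structures [18] and later derived it from circuit lower bounds [19]. We likewise derive preservation from a resource bound. Our proofs use the pinning argument of Montanari [16] and Raghavendra and Tan [17], which is combined with the Bethe factorisation in the study of random factor graphs [6]. Lemma 15 is related to the edge–vertex entropy inequalities for processes on regular trees [3]. The binomial argument in Lemma 5 follows the method of privacy amplification by shuffling [11].

## 3 Background

**Graphs and graph relations.** As in [22], graphs $G=(V,E,\lambda)$ are finite, simple, and undirected, with labels $\lambda(v)\in\{0,1\}^d$. A *pointed graph* has a distinguished node, which maps between pointed graphs must preserve. A *homomorphism* maps edges to edges and does not decrease labels. We write $G\to H$ if one exists, and call $G$ and $H$ *homomorphically equivalent* if also $H\to G$. An *embedding* is an isomorphism onto an induced subgraph.

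We identify a classifier with the class $\mathcal C$ of pointed graphs it accepts. Graph-level classifiers are those that ignore the distinguished node. A class is *preserved* under a type of map if it contains the target of every such map from one of its members. The *homomorphic closure* $\mathcal C^{\to}$ consists of the pointed graphs to which some member of $\mathcal C$ has a homomorphism.

**Networks.** The following model restricts only communication.

**Definition 1.** A *network* has a size bound $n$, a number $L\ge1$ of layers, and a width $b\ge1$. Each node starts with its label, an ordering of its incident edges, an identifier in $[n^3]$, a private random string, and a public random string. Each layer has two steps.

1. Every node sends a $b$-bit string along each incident edge. Different edges may carry different strings.
2. Every node contributes an element of a commutative monoid with at most $2^b$ elements, fixed for that layer. All nodes receive the sum, called the *readout*.

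Finally, each node outputs true or false. Its messages, contributions, and output are arbitrary total functions of what it has seen so far.

A network *accepts* $(G,v)$ if $v$ outputs true with probability at least $2/3$ for all distinct identifiers and all edge orderings. Rejection is defined in the same way. It *separates* two sets if it accepts all members of one and rejects all members of the other. A family of networks *computes* $\mathcal C$ if, for every $n$, its $n$-th network accepts the members and rejects the non-members with at most $n$ nodes.

A GNN whose node and edge states consist of $w$ fixed-point numbers of $p$ bits has width $O(w(p+\log n))$. This allows any aggregation over neighbours, including attention, and global SUM, MEAN, and MAX readouts. Networks of width $O(\log n)$ without readouts are the randomised CONGEST algorithms. The usual CONGEST decision rule, that some node says yes, is one final readout.

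**Information.** We use standard properties of entropy $H$ and mutual information $I$, measured in bits. We write $\|P-Q\|$ for total variation distance. Pinsker's inequality gives $\|P-Q\|\le\sqrt{\mathrm{KL}(P\,\|\,Q)}$.

## 4 A Toolkit for Networks of Bounded Width

### 4.1 Unravelling and Modal Logic

The nodes of the tree $\mathsf{Unr}^L(G,v)$ are the walks from $v$ of length at most $L$. Each walk has the label of its last node and is adjacent to its one-step extensions. To account for readouts, we use the forest

$$\mathsf U^L(G,v)=\bigsqcup_{u\in V}\mathsf{Unr}^L(G,u),$$

pointed at the root of the tree for $v$. It maps homomorphically to $(G,v)$. Moreover, $(G,v)\to(H,w)$ implies $\mathsf U^L(G,v)\to\mathsf U^L(H,w)$.

Formulae of $\exists^+\mathcal{ML}$ are built from $\top$, $\bot$, and propositions using $\wedge$, $\vee$, and $\Diamond$ ("at some neighbour"). Formulae of $\exists^+\mathcal{ML}^{\mathsf E}$ are positive Boolean combinations of formulae $\varphi$ and $\mathsf E\varphi$ with $\varphi\in\exists^+\mathcal{ML}$. Here $\mathsf E\varphi$ says that $\varphi$ holds at some node. *Depth* counts nested occurrences of $\Diamond$.

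**Proposition 2.** *A class $\mathcal C$ preserved under homomorphisms is definable in $\exists^+\mathcal{ML}^{\mathsf E}$ at depth at most $L$ if and only if $(G,v)\in\mathcal C$ implies $\mathsf U^L(G,v)\in\mathcal C$.*

Our task is to derive this closure property from a bound on width.

### 4.2 Hiding Cycles from Messages

Fix $L$, $b$, and a graph $G=(V,E,\lambda)$ with at most $m$ nodes, where $m\ge2$. The *transcript* of an edge is the list of messages crossing it, and has $B=2Lb$ bits. Set

$$\varepsilon=\frac1{100},\qquad \eta=\frac{\varepsilon}{2m^4},\qquad k=\lceil mB/\eta^2\rceil,\qquad D=3k^2 .$$

**Definition 3.** For adjacent $u,v$, let $Y^0_{u,v}$ be a single node with the zero label. The tree $Y^{h+1}_{u,v}$ has a root labelled $\lambda(u)$. Its subtrees are $D$ copies of $Y^h_{w,u}$ for each neighbour $w\ne v$ of $u$, and $D-1$ copies of $Y^h_{v,u}$. Write $Y_{u,v}=Y^L_{u,v}$, and define:

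- $T_v$: a root labelled $\lambda(v)$ whose subtrees are copies $1,\dots,D$ of $Y_{u,v}$, for each neighbour $u$ of $v$;
- $T_e$, for $e=uv$: the trees $Y_{u,v}$ and $Y_{v,u}$, with their roots joined by an edge;
- $A_v$: the tree $T_v$ with the $D$-th copy of each $Y_{u,v}$ removed;
- the *thickening* $\widehat G$: the graph $G$ with each node $v$ identified with the root of $A_v$.

The edge $uv$ of $\widehat G$ *corresponds* to the edge from the root of $T_v$ to the $D$-th copy of $Y_{u,v}$.

We give the nodes independent random *inputs*, each consisting of a uniform identifier, a uniform edge ordering, and a private random string.

**Theorem 4.** *Consider a network without readouts, and fix its public string. For every $v\in V$, the joint law of the transcripts on the $G$-edges at $v$ in $\widehat G$ is within distance $\varepsilon/m^2$ of the joint law on the corresponding edges of $T_v$.*

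The transcripts at $v$ need not be independent, since $v$ may send its identifier to all its neighbours. We capture this dependence by a short summary $\theta_v$. Given the summary, the transcripts are almost independent, and the summaries of adjacent nodes are almost independent too. Both facts are proved on trees. An exact product formula then transfers them to $\widehat G$.

### 4.3 Hiding Cycles from Readouts

To handle readouts, we add many random tree components. Their total contribution masks any typical extra contribution, in every monoid.

**Lemma 5.** *Let $\alpha,\beta,\delta\in(0,1)$, and let $\mu$ be a distribution on a commutative monoid with at most $2^B$ elements. Let $W$ be the sum of*

$$N=\lceil16B/\alpha\rceil\cdot\lceil128\beta^{-2}\ln(2/\delta)\rceil$$

*independent samples from $\mu$. There is a set of "good" elements, of $\mu$-measure at least $1-\alpha$, such that for all good $s,s'$ and all $x,y$,*

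$$\Pr[W+x+s=y]\ \ge\ (1-\beta)\Pr[W+x+s'=y]-\delta .$$

The logarithmic dependence on $\delta$ lets us sum over all sequences of readouts. To apply the lemma to $\widehat G$, we use the fact that $\widehat G\sqcup\bigsqcup_eT_e$ and $\bigsqcup_vT_v$ are assembled from the same pieces. This gives our main technical result.

**Theorem 6.** *There is an absolute constant $c$ with the following property. Let $(G,v_0)$ have at most $m$ nodes, where $m\ge2$, and let*

$$n\ge(c\,m^{10}Lb)^{2L+4}.$$

*There are non-empty sets $\mathcal X$ and $\mathcal F$ of pointed graphs with at most $n$ nodes such that:*

- *each member of $\mathcal X$ is the disjoint union of $(\widehat G,v_0)$ and a forest, contains $(G,v_0)$ as an induced subgraph, and maps homomorphically to $(G,v_0)$;*
- *each member of $\mathcal F$ is a forest homomorphically equivalent to $\mathsf U^L(G,v_0)$;*
- *no network with size bound $n$, $L$ layers, and width $b$ separates $\mathcal X$ from $\mathcal F$.*

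For example, a network of constant depth and subpolynomial width cannot separate forests from graphs containing a clique of size $n^{\Omega(1/L)}$.

### 4.4 Preservation Theorems

**Theorem 7.** *Let $L\ge1$, and let $\mathcal C$ be computed by $L$-layer networks of width $o(n^{1/(2L+4)})$.*

1. *If $\mathcal C$ is preserved under embeddings, then $\mathcal C^\to$ is definable in $\exists^+\mathcal{ML}^{\mathsf E}$ at depth at most $L$.*
2. *If $\mathcal C$ is invariant under homomorphic equivalence, then it is definable by a Boolean combination of such formulae.*

Preservation under homomorphisms or injective homomorphisms implies preservation under embeddings, so part 1 covers all three relations of [22]. For homomorphisms we have $\mathcal C=\mathcal C^\to$, and the characterisation is exact.

**Theorem 8.** *Let $L\ge1$, and let $\mathcal C$ be preserved under homomorphisms. The following are equivalent:*

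1. *$\mathcal C$ is computed by $L$-layer networks of width $o(n^{1/(2L+4)})$.*
2. *$\mathcal C$ is definable in $\exists^+\mathcal{ML}^{\mathsf E}$ at depth at most $L$.*
3. *$\mathcal C$ is computed on all graphs by one $L$-layer GNN with Boolean states, MAX aggregation, non-decreasing combination functions, and one final MAX readout, without identifiers or randomness.*

*The equivalence also holds with readouts removed from 1 and 3, and $\mathsf E$ removed from 2.*

## 5 Depth Gaps and Optimality

We now let $L$ and $b$ both depend on $n$.

**Theorem 9.** *Every family of networks computing $\mathcal C$ satisfies $L\log(2Lb)=\Omega(\log n)$ in each of the following cases:*

1. *$\mathcal C$ is preserved under embeddings and has a member to which no forest in $\mathcal C$ maps homomorphically.*
2. *$\mathcal C$ is preserved under homomorphisms and is definable in monadic second-order logic (MSO), but not in $\exists^+\mathcal{ML}^{\mathsf E}$.*

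*In particular, polylogarithmic width requires $\Omega(\log n/\log\log n)$ layers.*

Case 1 includes the detection of any non-empty family of cyclic subgraphs, induced or not. Case 2 gives a dichotomy for unions of conjunctive queries, monadic Datalog queries, and the classes $\{G:G\not\to H\}$. Without MSO-definability, the gap is smaller.

**Theorem 10.** *Let $\mathcal C$ be preserved under homomorphisms and not definable in $\exists^+\mathcal{ML}^{\mathsf E}$. Networks of polylogarithmic width computing $\mathcal C$ need at least $\log^*n-O(1)$ layers for infinitely many $n$. Some such class is computed with $\log^*n+O(1)$ layers and width $O(\log n)$.*

The exponent in Theorem 6 must grow linearly with $L$, for both $m$ and $b$.

**Proposition 11.** *If $m\ge4$ and $n\le((m-1)/2)^L$, an $L$-layer network of width $1$ separates forests from graphs containing an $m$-clique. For fixed $L\ge2$, deciding whether a node of a planar graph lies on a triangle needs width $\Omega(n^{1/(2L+4)})$, and width $O(n^{1/(L-1)}\log n)$ suffices.*

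Finally, part 1 of Theorem 7 cannot be strengthened to a definition of $\mathcal C$ itself in any logic with countably many formulae.

**Proposition 12.** *Uncountably many classes preserved under injective homomorphisms are computed by deterministic two-layer networks of width $O(\log n)$.*

## 6 Conclusion

For classifiers preserved under homomorphisms, tree-shaped explanations follow from a bound on communication alone. At fixed depth, identifiers, randomness, edge states, and intermediate readouts add nothing to a monotonic MAX-GNN with a final readout until the width becomes polynomial in the size of the graph.

**Limitations.** The model excludes unrestricted attention between all pairs of nodes, higher-order GNNs, and arbitrary positional encodings computed from the whole graph. Networks must be correct on disconnected graphs. Our hypothesis is incomparable with that of [22], which allows unbounded precision. Individual classes may need much more width than our general bound. For injective homomorphisms and embeddings, we give a necessary condition only.

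## References

[1] R. Abboud, İ. İ. Ceylan, M. Grohe, T. Lukasiewicz. The surprising power of graph neural networks with random node initialization. IJCAI, 2021.

[2] S. Assadi, J. Sundaresan. Distributed triangle detection is hard in few rounds. FOCS, 2025.

[3] Á. Backhausz, B. Szegedy. On large-girth regular graphs and random processes on trees. *Random Structures & Algorithms*, 2018.

[4] P. Barceló, E. Kostylev, M. Monet, J. Pérez, J. Reutter, J. P. Silva. The logical expressiveness of graph neural networks. ICLR, 2020.

[5] L. Barenboim, M. Elkin. Sublogarithmic distributed MIS algorithm for sparse graphs using Nash-Williams decomposition. *Distributed Computing*, 2010.

[6] A. Coja-Oghlan, W. Perkins. Bethe states of random factor graphs. *Communications in Mathematical Physics*, 2019.

[7] Y. Danieli, T. Waizer. A nearly logarithmic lower bound for triangle detection in CONGEST. arXiv:2612.20743, 2026.

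[8] A. Dawar, M. Grohe, S. Kreutzer, N. Schweikardt. Model theory makes formulas large. ICALP, 2007.

[9] A. Drucker, F. Kuhn, R. Oshman. On the power of the congested clique model. PODC, 2014.

[10] T. Eden, N. Fiat, O. Fischer, F. Kuhn, R. Oshman. Sublinear-time distributed algorithms for detecting small cliques and even cycles. *Distributed Computing*, 2022.

[11] V. Feldman, A. McMillan, K. Talwar. Hiding among the clones: a simple and nearly optimal analysis of privacy amplification by shuffling. FOCS, 2021.

[12] L. Hella et al. Weak models of distributed computing, with connections to modal logic. *Distributed Computing*, 2015.

[13] J. H. Korhonen, J. Rybicki. Deterministic subgraph detection in broadcast CONGEST. OPODIS, 2017.

[14] A. Loukas. What graph neural networks cannot learn: depth vs width. ICLR, 2020.

[15] J. A. Makowsky. Algorithmic uses of the Feferman–Vaught theorem. *Annals of Pure and Applied Logic*, 2004.

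[16] A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 2008.

[17] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA, 2012.

[18] B. Rossman. Homomorphism preservation theorems. *Journal of the ACM*, 2008.

[19] B. Rossman. An improved homomorphism preservation theorem from lower bounds in circuit complexity. ITCS, 2017.

[20] A. Soeteman, M. Benedikt, M. Grohe, B. ten Cate. How expressive are graph neural networks in the presence of node identifiers? arXiv:2601.21882, 2026.

[21] D. Tena Cucala, B. Cuenca Grau, B. Motik, E. Kostylev. On the correspondence between monotonic max-sum GNNs and Datalog. KR, 2023.

[22] P. A. Wałęga, B. Cuenca Grau. Structural preservation and the logical expressiveness of graph neural networks. arXiv:2606.17882, 2026.

# Technical Appendix

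## A Proofs for Section 4.1

**Proof of Proposition 2.** By induction on formulae, an $\exists^+\mathcal{ML}$ formula of depth at most $L$ that holds at $(G,u)$ also holds at the root of $\mathsf{Unr}^L(G,u)$. This gives the forward direction.

For the converse we use characteristic formulae, as in [22]. Let $\chi^0_u$ be the conjunction of the propositions true at $u$, and put

$$\chi^{\ell+1}_u=\chi^0_u\wedge\bigwedge_{uw\in E}\Diamond\chi^\ell_w,\qquad \xi_{G,v}=\chi^L_v\wedge\bigwedge_{u\in V}\mathsf E\chi^L_u .$$

Induction on $\ell$ shows that $(H,x)\models\chi_u^\ell$ iff $\mathsf{Unr}^\ell(G,u)\to(H,x)$. Hence $(H,x)\models\xi_{G,v}$ iff $\mathsf U^L(G,v)\to(H,x)$. Up to reordering and repetition of conjuncts, there are finitely many formulae $\xi_{G,v}$. Their disjunction over $(G,v)\in\mathcal C$ holds throughout $\mathcal C$. Each of its models receives a homomorphism from some $\mathsf U^L(G,v)\in\mathcal C$, and so belongs to $\mathcal C$. ∎

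## B Proofs for Section 4.2

In this section there are no readouts and the public string is fixed.

Partition the nodes of a graph into *pieces*, and let $z$ assign transcripts to the edges between pieces. The inputs of a piece are *consistent* with $z$ if the piece, when fed the incoming messages in $z$, sends the outgoing messages in $z$. The probability of this event is the *weight* of the piece at $z$.

**Lemma 13.** *The probability of $z$ is the product of the weights. Given $z$, the inputs of different pieces are independent, and each piece has its original input law conditioned on consistency. The same holds for transcripts of the first $t$ layers.*

*Proof.* By induction on layers, the run produces $z$ iff every piece is consistent with $z$. These events concern disjoint sets of independent inputs. ∎

For $e=uv$, let $a_{u,v}(z)$ be the weight of $Y_{u,v}$ with one outside edge at its root. Messages on that edge are named by their direction along $e$. The transcript on the central edge of $T_e$ has law

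$$\pi_e(z)=a_{u,v}(z)\,a_{v,u}(z). \tag{1}$$

The same law arises on each edge from the root of $T_v$ to a copy of $Y_{u,v}$. Indeed, the other side of this edge is $Y^{L+1}_{v,u}$. The messages sent by its root depend only on the incoming messages and on the labels, degrees, and inputs of nodes at depth at most $L-1$. The trees $Y^{L+1}_{v,u}$ and $Y^L_{v,u}$ agree on these nodes, so their weights are equal.

In $T_v$, let $Z_{u,i}$ be the transcript on the edge to the $i$-th copy of $Y_{u,v}$, and put $\Theta_j=(Z_{u,i})_{u,\;i\le j}$. The joint law of the $Z_{u,i}$ is invariant under permuting the indices $i$, separately for each $u$.

**Lemma 14.** *For each $v$ there is $0\le j<k$ such that the law $\nu_v$ of $\theta_v=\Theta_j$ and $z_{\partial v}=(Z_{u,D})_u$ satisfies $\|\nu_v-\tilde\nu_v\|\le\eta$, where*

$$\tilde\nu_v(\theta_v,z_{\partial v})=\nu_v(\theta_v)\prod_{e\ni v}\nu_v(z_e\mid\theta_v).$$

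*Proof.* Swapping the indices $D$ and $j+1$ for every $w\ne u$ gives

$$I\big(Z_{u,D};(Z_{w,D})_{w\ne u}\mid\Theta_j\big)\le I(Z_{u,D};\Theta_{j+1}\mid\Theta_j).$$

The right-hand sides sum over $j<k$ to $I(Z_{u,D};\Theta_k)\le B$. Hence, for some $j$, the left-hand sides sum over $u$ to at most $mB/k\le\eta^2$. By the chain rule, this sum bounds $\mathrm{KL}(\nu_v\,\|\,\tilde\nu_v)$. Apply Pinsker's inequality. ∎

Fix these summaries $\theta_v$. For $e=uv$, both $\nu_u$ and $\nu_v$ give $z_e$ the law $\pi_e$. We can therefore define a distribution

$$\rho_e(\theta_u,\theta_v,z)=\pi_e(z)\,\nu_u(\theta_u\mid z_e=z)\,\nu_v(\theta_v\mid z_e=z).$$

**Lemma 15.** *Under $\rho_e$, the law of $(\theta_u,\theta_v)$ is within $\eta$ of the product of its marginals.*

*Proof.* We first work in $T_v$. For an edge $f$ at the root, let $\mathrm{in}_{f,t}$ and $\mathrm{out}_{f,t}$ be the messages received and sent by the root in layer $t$. Let $Z_f^{<t}$ be the earlier transcript on $f$, and put

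$$\iota_v(f)=\sum_{t=1}^L I(\theta_v;\mathrm{in}_{f,t}\mid Z_f^{<t},\mathrm{out}_{f,t}).$$

Let $\Phi_t$ consist of $Z_f^{<t}$ and $\mathrm{out}_{f,t}$ for all edges $f$ at the root. Apply Lemma 13 to the first $t-1$ layers, with the root and its subtrees as pieces. Given $\Phi_t$, the messages $\mathrm{in}_{f,t}$ are independent, and the law of each depends only on $Z_f^{<t}$. Consequently,

$$I(\theta_v;\mathrm{in}_{f,t}\mid Z_f^{<t},\mathrm{out}_{f,t})\le I(\theta_v,\Phi_t;\mathrm{in}_{f,t}\mid Z_f^{<t},\mathrm{out}_{f,t})=I(\theta_v;\mathrm{in}_{f,t}\mid\Phi_t).$$

Conditional independence and the chain rule now give

$$\sum_f\iota_v(f)\le\sum_t I\big(\theta_v;(\mathrm{in}_{f,t})_f\mid\Phi_t\big)\le H(\theta_v)\le kmB .$$

The edges to copies $k+1,\dots,D$ of $Y_{u,v}$ all have the same value of $\iota_v$, by symmetry. There are $D-k\ge2k^2$ of them, and the last corresponds to $e$. Thus $\iota_v(e)\le mB/(2k)\le\eta^2/2$. Likewise $\iota_u(e)\le\eta^2/2$.

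Now work under $\rho_e$, with transcript $Z$. The summaries are independent given $Z$, so

$$I(\theta_u;\theta_v)=I(\theta_u;Z)+I(\theta_v;Z)-I(\theta_u,\theta_v;Z).$$

Expand the right-hand side by layers. In layer $t$, let $M$ be the message from $u$ and $M'$ the message from $v$, and condition everything on $Z^{<t}$. Lemma 13 on $T_e$ shows that $M$ and $M'$ are independent. Hence

$$I(\theta_u,\theta_v;M,M')\ge I(\theta_u;M)+I(\theta_v;M').$$

Layer $t$ therefore contributes at most $I(\theta_u;M'\mid M)+I(\theta_v;M\mid M')$. Summing over $t$ gives $I(\theta_u;\theta_v)\le\iota_u(e)+\iota_v(e)\le\eta^2$. Apply Pinsker's inequality. ∎

**Proof of Theorem 4.** The edges recorded by $\theta_v$ lie inside $A_v$, so $\theta_v$ is also defined in a run on $\widehat G$. Let $P$ be the joint law, in that run, of all summaries and all transcripts on edges of $G$.

*A product formula.* Let $g_v(\theta_v,z_{\partial v})$ be the probability that $A_v$ is consistent with $z_{\partial v}$ and produces $\theta_v$. By Lemma 13,

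$$P=\prod_v g_v,\qquad \nu_v=g_v\prod_{u:\,uv\in E}a_{u,v}(z_{uv}).$$

Together with (1), this gives

$$P(\theta,z)=\frac{\prod_v\nu_v(\theta_v,z_{\partial v})}{\prod_e\pi_e(z_e)} \tag{2}$$

whenever the denominator is positive.

*A reference law.* Define $Q$ by drawing the $\theta_v$ independently with laws $\nu_v(\theta_v)$, and then drawing the $z_e$ independently from $\rho_e(\cdot\mid\theta_u,\theta_v)$. If that conditional law is undefined, use $\pi_e$. Let $Q_v$ be the marginal of $Q$ on $(\theta_v,z_{\partial v})$.

Distinct edges at $v$ lead to distinct nodes, since $G$ is simple. So, given $\theta_v$, their transcripts are independent under $Q_v$, as they are under $\tilde\nu_v$. Under both laws, $z_{uv}$ can be generated by drawing $\theta_u$ and applying $\rho_{uv}(\cdot\mid\theta_u,\theta_v)$. The first draws $\theta_u$ from $\nu_u$, and the second from $\rho_{uv}(\theta_u\mid\theta_v)$. Lemma 15 therefore yields

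$$\|Q_v-\tilde\nu_v\|\le\deg(v)\,\eta. \tag{3}$$

*Comparing the laws.* On the support of $Q$, put

$$r_v=\frac{\nu_v(\theta_v,z_{\partial v})}{\tilde\nu_v(\theta_v,z_{\partial v})},\qquad r_e=\frac{\rho_e(\theta_u,\theta_v)}{\nu_u(\theta_u)\nu_v(\theta_v)},$$

with $r_v=0$ if its denominator vanishes. We claim that $P\ge Q\prod_vr_v\prod_er_e$. This is immediate if some $r_e$ is zero. Otherwise every $\rho_e(\theta_u,\theta_v,z_e)$ is positive, and the definitions give

$$Q\prod_er_e=\frac{\prod_v\tilde\nu_v}{\prod_e\pi_e}.$$

The claim then holds with equality, by (2).

Write $x^+=\max(x,0)$. For non-negative numbers, $(1-\prod_ix_i)^+\le\sum_i(1-x_i)^+$. Since $P$ and $Q$ are both probability distributions,

$$\|P-Q\|=\mathbb E_Q(1-P/Q)^+\le\sum_v\mathbb E_Q(1-r_v)^++\sum_e\mathbb E_Q(1-r_e)^+ .$$

Each edge term is at most $\eta$, by Lemma 15. The expectation of $(1-r_v)^+$ under $\tilde\nu_v$ is at most $\eta$, by Lemma 14, so its expectation under $Q$ is at most $(1+\deg v)\eta$, by (3). Thus $\|P-Q\|\le(m+3|E|)\eta$.

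Using (3) and Lemma 14 once more, the marginal of $P$ at $v$ is within

$$(2m+3|E|)\eta\le2m^2\eta=\varepsilon/m^2$$

of $\nu_v$. ∎

## C Proofs for Section 4.3

**Proof of Lemma 5.** Write $N=N_1N_2$ for the two factors in the statement, and divide the samples into $N_2$ blocks of size $N_1$. Write the sum of one block as $R=s_1+U$, where $s_1$ is its first sample. Independence and symmetry give

$$\mathbb E_{s\sim\mu}\,\mathrm{KL}(U+s\,\|\,R)=I(s_1;R)\le B/N_1\le\alpha/16 .$$

Call $s$ good if the laws of $U+s$ and $R$ are within distance $1/4$. By Pinsker's and Markov's inequalities, the good elements have measure at least $1-\alpha$.

Fix good $s,s'$. For $u$ in the support of $U$, put

$$q_s(u)=\min\left(1,\frac{\Pr[R=u+s]}{\Pr[U+s=u+s]}\right).$$

Then $\mathbb E\,q_s(U)=\sum_y\min(\Pr[U+s=y],\Pr[R=y])\ge3/4$, and likewise for $s'$. Hence the measure $\Pr[U=u]\min(q_s(u),q_{s'}(u))$ has mass at least $1/2$. Scale it to a measure $\omega$ of mass exactly $1/2$.

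The images of $\omega$ under adding $s$ and under adding $s'$ are both bounded pointwise by the law of $R$, and so is their average. We may therefore sample a block sum as follows. With probability $1/2$ the block is *active*: draw $u$ from $2\omega$ and add $s$ or $s'$ according to a fair coin. Otherwise draw from the normalised remainder of the law of $R$.

Condition on everything except these fair coins, and let $h$ be the number of active blocks. Then $W=w_0+Js+(h-J)s'$ for a fixed $w_0$ and $J\sim\mathrm{Bin}(h,1/2)$. With $g(j)=x+w_0+js+(h+1-j)s'$, we have

$$W+x+s=g(J+1),\qquad W+x+s'=g(J).$$

For $(\frac12-\frac\beta4)(h+1)\le j\le h$,

$$\frac{\Pr[J+1=j]}{\Pr[J=j]}=\frac{j}{h+1-j}\ge1-\beta .$$

It remains to show that $J$ lies in this range with overall probability at least $1-\delta$. By Hoeffding's inequality, $h<N_2/4$ has probability at most $e^{-N_2/8}\le\delta/2$. Otherwise $h\ge4/\beta$, and it suffices that $J\ge h/2-\beta h/8$. This fails with probability at most $e^{-\beta^2h/32}\le\delta/2$. ∎

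**Proof of Theorem 6.**

*The instances.* A *slot* is a uniformly random entry of the list consisting of the empty graph, all $T_v$, and all $T_e$. The list has at most $m^2$ entries. The *background* is the disjoint union of $N$ independent slots, with $N$ given by Lemma 5 for

$$\alpha=\varepsilon/m^4,\qquad\beta=\varepsilon/m^2,\qquad\delta=\varepsilon2^{-B}/m^2 .$$

Let $F=\bigsqcup_vT_v$, pointed at the root of $T_{v_0}$. Let $\mathcal X$ and $\mathcal F$ consist of the disjoint unions of $(\widehat G,v_0)$ and $F$, respectively, with all possible backgrounds.

Each tree in the list has at most $2(mD)^{L+1}$ nodes. Since $mD=O(m^{19}B^2)$ and $N=O(m^9B^2)$, all instances have at most $n$ nodes for a suitable absolute constant $c$.

A node of $T_v$ at depth at most $L$ determines a walk from $v$, and every walk of length at most $L$ occurs because $D\ge2$. Choosing one copy at each step gives $\mathsf{Unr}^L(G,v)\to T_v$. Conversely, map these nodes to their walks, and map each zero-labelled node at depth $L+1$ to the image of its grandparent. This gives $T_v\to\mathsf{Unr}^L(G,v)$. Also $T_{uv}\to T_v$, and each $A_v$ maps to $G$ with its root sent to $v$. The first two assertions follow.

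*Fixing the readouts.* Fix the public string and give the nodes independent random inputs. Let $\mathbb M$ be the product of the $L$ readout monoids, so $|\mathbb M|\le2^B$.

For $\gamma\in\mathbb M$, the *$\gamma$-run* announces the entries of $\gamma$ as readouts, whatever the nodes contribute. It is the run of a network without readouts. Let $S^\gamma(H)\in\mathbb M$ list the total contributions of a graph $H$ in that run. By induction on layers, the true readout sequence on $H$ equals $\gamma$ iff $S^\gamma(H)=\gamma$, and then the two runs coincide.

Let $W^\gamma$ be the contribution of the background, and put $f_\gamma(x)=\Pr[W^\gamma+x=\gamma]$. The background alone has exactly one true readout sequence, so

$$\sum_\gamma f_\gamma(0)=1. \tag{4}$$

Components are independent in a $\gamma$-run. Let $H$ be $\widehat G$ or $F$, and let $o^\gamma$ be the output of its distinguished node in the $\gamma$-run. The true output on $H$ together with the background satisfies

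$$\Pr[\text{output}=i]=\sum_\gamma\mathbb E\big[\mathbf 1\{o^\gamma=i\}\,f_\gamma(S^\gamma(H))\big]. \tag{5}$$

*Masking.* Fix $\gamma$, and apply Lemma 5 to the law of the contribution of one slot. The element $0$ has measure at least $m^{-2}>\alpha$, so it is good. For each tree $T$ in the list, $S^\gamma(T)$ fails to be good with probability at most $m^2\alpha=\varepsilon/m^2$.

Since $0$ is good, for every good $s$ and every $x$ we have

$$f_\gamma(x+s)\ge(1-\beta)f_\gamma(x)-\delta,\qquad f_\gamma(x)\ge(1-\beta)f_\gamma(x+s)-\delta .$$

Suppose that $x+\sum_{e\in E}s_e=\sum_{v\in V}s_v$, with all $s_e$ and $s_v$ good. At most $m^2$ applications of these inequalities give

$$f_\gamma(x)\ge(1-\varepsilon)f_\gamma(0)-\varepsilon2^{-B}. \tag{6}$$

*Reassembling the pieces.* Perform the $\gamma$-run on $\widehat G$, and let $x_v$ be the contribution of $A_v$. For each ordered pair of adjacent nodes $u,v$, independently sample inputs for a fresh copy of $Y_{u,v}$, conditioned on consistency with $z_{uv}$. Let $y_{u,v}$ be its contribution when fed that transcript, or $0$ if no inputs are consistent. Put

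$$s_v=x_v+\sum_{u:\,uv\in E}y_{u,v},\qquad s_{uv}=y_{u,v}+y_{v,u}.$$

Then $S^\gamma(\widehat G)+\sum_es_e=\sum_vs_v$.

By Lemma 13, the conditional law of $s_v$ given $z_{\partial v}$ is that of $S^\gamma(T_v)$ given the same transcripts, whenever these can occur in $T_v$. By Theorem 4, the laws of $s_v$ and $S^\gamma(T_v)$ are therefore within $\varepsilon/m^2$. The same argument applies to $s_e$ and $S^\gamma(T_e)$, and to the outputs of $v_0$ in $\widehat G$ and of the root in $T_{v_0}$.

A union bound shows that all $s_v$ and $s_e$ are good with probability at least $1-2\varepsilon$. In that event, (6) holds for $x=S^\gamma(\widehat G)$. It also holds for $x=S^\gamma(F)$ with probability at least $1-\varepsilon$, taking $s_v=S^\gamma(T_v)$ and $s_e=0$.

*The outputs.* Let $p_\gamma(i)$ be the probability that the root of $T_{v_0}$ outputs $i$ in the $\gamma$-run, and let $p(i)=\sum_\gamma f_\gamma(0)p_\gamma(i)$. By (4), $p$ is a probability distribution. For either choice of $H$, the event that $o^\gamma=i$ and (6) holds for $S^\gamma(H)$ has probability at least $p_\gamma(i)-3\varepsilon$. Equation (5) gives

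$$\Pr[\text{output}=i]\ge\sum_\gamma\Big(f_\gamma(0)\big(p_\gamma(i)-4\varepsilon\big)-\varepsilon2^{-B}\Big)\ge p(i)-5\varepsilon .$$

This holds for both values of $i$. Hence the probabilities of the output true on the two random instances differ by at most $10\varepsilon$. The instances do not depend on the public string, so the bound survives averaging over it.

Identifiers collide with probability at most $1/(2n)\le\varepsilon$. A network separating $\mathcal X$ from $\mathcal F$ would therefore give a difference of at least $1/3-2\varepsilon>10\varepsilon$, a contradiction. ∎

## D Proofs for Section 4.4

**Proof of Theorem 7.** For each fixed $(G,v)$, the width assumption makes Theorem 6 applicable for all large $n$.

For part 1, let $(G,v)\in\mathcal C$. Preservation under embeddings gives $\mathcal X\subseteq\mathcal C$. The network does not separate $\mathcal X$ from $\mathcal F$, so some $F\in\mathcal F$ belongs to $\mathcal C$. Whenever $(G,v)\to(H,w)$, we have

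$$F\to\mathsf U^L(G,v)\to\mathsf U^L(H,w).$$

Thus $\mathcal C^\to$ is closed under $\mathsf U^L$, and Proposition 2 applies.

For part 2, membership in $\mathcal C$ is constant on $\mathcal X$ and on $\mathcal F$. Hence $(G,v)\in\mathcal C$ iff $\mathsf U^L(G,v)\in\mathcal C$. Suppose that $(G,v)$ and $(H,w)$ satisfy the same formulae of depth at most $L$. Then $\xi_{G,v}$ holds in $(H,w)$ and hence in $\mathsf U^L(H,w)$, so $\mathsf U^L(G,v)\to\mathsf U^L(H,w)$. By symmetry these forests are homomorphically equivalent. Membership in $\mathcal C$ is therefore determined by the finitely many inequivalent formulae of depth at most $L$. ∎

**Proof of Theorem 8.** Theorem 7 gives $1\Rightarrow2$, and $3\Rightarrow1$ is immediate.

For $2\Rightarrow3$, store one bit for each $\mathsf E$-free subformula. Layer $t$ evaluates the subformulae of depth at most $t$, using MAX for $\Diamond$ and a non-decreasing function for the connectives. The final readout evaluates the formulae $\mathsf E\varphi$. With an arbitrary final output function, this construction also computes every Boolean combination.

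Without readouts, other components cannot affect a node. Thus $\mathsf U^L(G,v)\in\mathcal C$ implies $\mathsf{Unr}^L(G,v)\in\mathcal C$, and $\chi_v^L$ can replace $\xi_{G,v}$ in the proof of Proposition 2. ∎

## E Proofs for Section 5

We omit distinguished nodes from the notation. For $\mathcal C$ preserved under homomorphisms, call $G$ an *$L$-witness* if $G\in\mathcal C$ and $\mathsf U^L(G)\notin\mathcal C$. By Theorem 6, an $L$-witness with at most $m$ nodes forces every $L$-layer network for $\mathcal C$ to satisfy

$$n<(c\,m^{10}Lb)^{2L+4}. \tag{7}$$

Every forest $F$ maps to $\mathsf U^L(F)$ for all large $L$.

**Proof of Theorem 9.** In case 1, apply Theorem 6 to the given member $G$. We would have $\mathcal X\subseteq\mathcal C$ and $\mathcal F\cap\mathcal C=\emptyset$, so (7) must hold, with $m$ constant. Take logarithms.

In case 2, we may assume by case 1 that every member of $\mathcal C$ receives a homomorphism from a forest in $\mathcal C$. Call a forest in $\mathcal C$ *minimal* if no proper induced pointed subgraph of it lies in $\mathcal C$. There are infinitely many minimal forests. Otherwise $\mathcal C$ would be closed under $\mathsf U^L$ for some $L$, contrary to Proposition 2.

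We use the composition theorem for MSO [15]. For each quantifier rank there are finitely many types of graphs and of rooted graphs. The type of a pointed graph is unchanged if we replace either of the following by a graph of the same type:

- a union of components that avoids the distinguished node;
- a rooted subgraph attached to the rest only at its root, with no distinguished node outside that root.

Among sufficiently many components, two initial partial unions have the same type, so some components can be deleted. The same holds for the branches at a node. Thus minimal forests have at most $t$ components and degree at most $t$, for a constant $t$. They therefore contain arbitrarily long paths.

The class of minimal forests is itself MSO-definable. Take a minimal forest with a sufficiently long path and root its components, using the distinguished node as one root. Some node $x$ and a proper descendant $y$ have subtrees of the same type, at the rank of this definition. Repeatedly substituting the subtree at $x$ for that at $y$ gives minimal forests $G_i$ with $O(i)$ nodes and a path of length at least $i$.

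Suppose that $\mathsf U^L(G_i)\in\mathcal C$. It contains a minimal forest, whose image in $G_i$ lies in at most $t$ balls of radius $L$. The subgraph induced by this image belongs to $\mathcal C$, so it is all of $G_i$. In a forest, a ball of radius $L$ contains at most $2L+1$ nodes of any path. Hence $i<t(2L+1)$.

It follows that $G_{t(2L+1)}$ is an $L$-witness with $O(L)$ nodes. Substitute this in (7) and take logarithms. ∎

**Proof of Theorem 10.** Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(j+1)=2^{\mathrm{tow}(j)}$.

*Lower bound.* By case 1 of Theorem 9, we may assume that each $G\in\mathcal C$ has $\mathsf U^\ell(G)\in\mathcal C$ for large $\ell$. By Proposition 2, witnesses exist at every depth. Hence, for infinitely many $\ell$, some $G$ satisfies $\mathsf U^{\ell+1}(G)\in\mathcal C$ and $\mathsf U^\ell(G)\notin\mathcal C$.

Delete duplicate sibling subtrees from $\mathsf U^{\ell+1}(G)$, working upwards, and then delete duplicate components. The result is homomorphically equivalent to it and maps to $G$, so it is an $L$-witness for all $L\le\ell$. The number $t_h$ of such reduced trees of height at most $h$ satisfies $t_0=2^d$ and $t_{h+1}\le2^{d+t_h}$. The witness therefore has at most $m=\mathrm{tow}(\ell+O(1))$ nodes.

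For $n=2^m$ the width is polynomial in $m$, so (7) fails for all $L\le\ell$ when $\ell$ is large. Thus $L>\ell\ge\log^*n-O(1)$.

*A class attaining the bound.* We use a positive version of the familiar encoding of large sets by shallow trees (see [8]). Take propositions $q,p_0,p_1,c_0,c_1,c_2$. Let $\Sigma_0=\{q\wedge c_0\}$, and let $\Sigma_{j+1}$ consist of the formulae

$$c_{(j+1)\bmod3}\wedge\bigwedge_{\sigma\in\Sigma_j}\Diamond(\sigma\wedge p_{f(\sigma)}),\qquad f:\Sigma_j\to\{0,1\}.$$

Thus $|\Sigma_j|=\mathrm{tow}(j)$. A *conflict of level $j$* is a node satisfying $\Diamond(\sigma\wedge p_0)\wedge\Diamond(\sigma\wedge p_1)$ for some $\sigma\in\Sigma_j$. The class $\mathcal C$ of graphs with a conflict is preserved under homomorphisms.

If there is no conflict below level $j$, each node satisfies at most one formula of $\Sigma_i$ for each $i\le j$. A node satisfying a formula of $\Sigma_j$, with $j\ge1$, then has at least $|\Sigma_{j-1}|$ neighbours. So the least level of a conflict is at most $\log^*n+1$.

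In layer $j+1$, each node satisfying a formula of $\Sigma_j$ sends a fingerprint of that formula together with its $p$-labels. A node reports a conflict if some fingerprint arrives with both $p_0$ and $p_1$. Otherwise it satisfies a formula of $\Sigma_{j+1}$ iff it has the right $c$-label and receives $|\Sigma_j|$ distinct fingerprints accompanied by a $p$-label. The set of fingerprint–label pairs identifies this formula. Its new fingerprint is a public random hash of that set.

With $O(\log n)$-bit hashes, no collision occurs with probability at least $2/3$. The procedure is then correct up to and including the first conflict. A final readout checks whether any node has reported one.

To see that $\mathcal C$ is not definable, let $G_j$ be the tree read off from a conflict formula of level $j$, with an unlabelled root and one child for each diamond. By induction on $i$, a node satisfies a formula of $\Sigma_i$ only if it has height $i$ and was built from that formula. Here $q$ identifies the leaves, and the $c$-labels rule out steps towards the root.

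The only conflict in $G_j$ is therefore at the root, and witnessing it needs two leaves at distance $2j+2$. Each component of $\mathsf U^L(G_j)$ maps into a ball of radius $L$. Hence $G_j$ is an $L$-witness for $j\ge L$, and Proposition 2 applies. ∎

**Proof of Proposition 11.** We use the peeling procedure of [5]. In each layer, remove all nodes with at most $t$ remaining neighbours. This needs one-bit messages.

For $t=m-2$, an $m$-clique is never removed. In a non-empty forest, fewer than a fraction $2/(m-1)$ of the nodes survive each layer, so none survives $L$ layers. A readout checks for survivors.

For planar graphs, take $t=6\lceil n^{1/(L-1)}\rceil$. Every subgraph has average degree below $6$, so all nodes are removed within $L-1$ layers. Neighbours also exchange identifiers in the first layer. In the last layer, every node sends all its neighbours the at most $t$ identifiers of those that remained when it was removed. Every edge is listed by one of its endpoints, so each node learns all edges between its neighbours.

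The lower bound follows from Theorem 6 for a triangle, since all the resulting instances are planar. ∎

**Proof of Proposition 12.** For $S\subseteq\{3,4,\dots\}$, let $\mathcal C_S$ contain $(G,v)$ iff some neighbour of $v$ has degree at least $4$, or the subgraph induced by the neighbours of $v$ contains a cycle whose length is in $S$. Both conditions are preserved under injective homomorphisms.

In the first layer, neighbours exchange identifiers. In the second, nodes of degree at most $3$ send their lists of neighbours, and all other nodes send a flag. This determines membership at every node.

The wheel with $j$ spokes, pointed at its hub, belongs to $\mathcal C_S$ iff $j\in S$. Hence the classes $\mathcal C_S$ are pairwise distinct. ∎
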